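# Repeated Score Transformation Erases the Labels: Collapse under Generalized Equalized Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair pre-processor releases relabeled data, which a later user may pre-process again. We determine where this leads for the FairScoreTransformer of Wei, Natesan Ramamurthy, and Calmon under generalized equalized odds. The transformation has many informative fixed points, and we allow neither sampling nor approximation error. Nevertheless, the labels become asymptotically independent of the features. With equal base rates, this happens from every score that is not already a fixed point. With arbitrary base rates, it happens outside a countable union of hypersurfaces. The cause is that each round approximately inverts the ratios of the groups' score variances. On a finite feature space, we find the exact decay rate, a ratio of a harmonic to an arithmetic mean. We show that a fairness tolerance $\epsilon$ saves only $\Theta(\epsilon)$ information. We also prove that relabeling any fixed fraction smaller than one per round prevents collapse, without fresh data.

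**Keywords:** algorithmic fairness, pre-processing, equalized odds, model collapse, performative prediction

## 1 Introduction

Pre-processing methods for fair classification produce data sets that can be shared and reused. The FairScoreTransformer (FST) of Wei et al. (2021) is a principled example. It replaces the conditional probability $r(x)$ of a positive label by the fair score $q(x)$ closest to it in cross-entropy, and releases labels distributed according to $q$.

This paper asks what happens if the recipient of these labels applies FST again, and the next recipient does likewise. Under mean score parity nothing happens, since the constraint does not involve the labels. Generalized equalized odds (GEO), however, is defined relative to the labels, and FST has just changed them.

One might expect the process to settle at a nearby informative fixed point. The fixed points are the scores that are both calibrated and balanced for their own labels. By Kleinberg et al. (2017), such scores require perfect prediction or equal base rates. We will see that base rates do equalize geometrically fast. Yet the process almost never reaches an informative fixed point.

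Section 2 formulates the iteration. Section 3 shows that one round overcorrects: up to lower-order terms, the group with the most variable scores becomes the group with the least variable ones. Section 4 proposes partial relabeling as a remedy. In Section 5 we prove the following for any number of groups.

1. The mutual information between features and labels tends to zero from all initial scores outside a thin set. With equal base rates, the only exceptions are fixed points (Theorem 5).
2. On a finite feature space, the ratios of group variances approach a cycle of period two, and this cycle determines the exact rate of collapse (Theorem 6).
3. In the same setting with tolerance $\epsilon$, the information falls to order $\epsilon$ in $O(\log(1/\epsilon))$ rounds and stays at that order (Theorem 7).
4. In the same setting, partial relabeling converges geometrically to an informative fixed point (Theorem 8).

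Section 6 gives examples and Section 7 concludes. Supporting results are proved in Appendix A.

### 1.1 Related Work

GEO is the version of equalized odds (Hardt et al., 2016) for mean scores (Kleinberg et al., 2017; Pleiss et al., 2017). Wei et al. (2021) characterize and estimate a single fair projection, and Alghamdi et al. (2022) treat multiple classes and other divergences. We use the former's optimality condition and study the iterates of the projection.

Known mechanisms of collapse under self-training include sampling and approximation error (Shumailov et al., 2024) and regularization (Mobahi et al., 2020). Without these, unconstrained cross-entropy retraining leaves a model unchanged (Hardt, 2026). Here the fairness constraint alone causes collapse. Established remedies keep or replenish real data (Bertrand et al., 2024; Gerstgrasser et al., 2024; Hardt, 2026), whereas ours needs only the latest release.

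Bias in chains of models is studied by Taori and Hashimoto (2023), Wyllie et al. (2024), and Proskurina et al. (2026). Ghai et al. (2022) examine cascades of fairness interventions empirically. The closest theoretical works concern fairness under changing labels. Sharma and Deshpande (2023) iterate an external bias model and ask whether a fair classifier can undo it. Zhang et al. (2020) study equilibria and oscillation in a model of qualification rates. Mishler and Dalmasso (2022) show that equalized odds can fail once a predictor affects outcomes, as in performative prediction (Perdomo et al., 2020). We know of no earlier determination of the long-run behavior of a fair score projection applied to its own output.

Several tools are classical. Lemma 2 is a descent inequality of the type used by Csiszár and Tusnády (1984). Lemma 14 uses Irwin's (1970) construction of stable manifolds and the argument of Mityagin (2020) for analytic zero sets. Partial relabeling is an instance of Mann's (1953) averaging. The limiting two-cycle resembles the one found by Akaike (1959) for steepest descent.

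## 2 Problem Formulation

Let $X\in\mathcal X$ be the features and $A\in\{1,\dots,K\}$ the protected group, with $K\ge2$.

**Assumption 1.** The space $\mathcal X$ is compact metric, $p_X$ has full support, $A$ is a continuous function of $X$, and each group contains at least two points.

A *score* is a continuous function $r:\mathcal X\to(0,1)$. Scores form an open set $\mathcal R\subset C(\mathcal X)$. A measurable score bounded away from $0$ and $1$ can be handled by replacing $X$ with $(A,r(X))$.

A subscript $a$ on $\mathbb E$, $\operatorname{Var}$, or $\operatorname{Cov}$ denotes conditioning on $A=a$. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for the $L^2(p_X)$ norm, and $|\cdot|$ for the maximum norm of a vector. Put $w(u)=u(1-u)$ and
$$
p=\mathbb E r,\qquad \tau^2=\operatorname{Var}r,\qquad m_a=\mathbb E_a r,\qquad v_a=\operatorname{Var}_a r .
$$
Let $\mathcal U=\{r\in\mathcal R: v_a>0\text{ for all }a\}$.

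### 2.1 Utility and Fairness Measures

Let $Y$ have conditional probability $r$. For a candidate score $q$, set $\theta_{a,y}=\mathbb E[q\mid A=a,Y=y]$ and $\theta_y=\mathbb E[q\mid Y=y]$. With $H_b(r,q)=-r\log q-(1-r)\log(1-q)$, FST returns
$$
T_\epsilon r=\operatorname*{arg\,min}_{q}\ \mathbb E H_b(r,q)\quad\text{subject to}\quad|\theta_{a,y}-\theta_y|\le\epsilon\ \text{ for all }a,y. \tag{1}
$$
We write $T=T_0$ and $\kappa=\theta_1-\theta_0=\operatorname{Cov}(q,r)/w(p)$. For $\epsilon=0$, the constraints are equivalent to
$$
\mathbb E_aq=\theta_0+\kappa m_a,\qquad \operatorname{Cov}_a(q,r)=\kappa\,w(m_a)\qquad\text{for all }a. \tag{2}
$$
For general $\epsilon$, they imply
$$
|\mathbb E_aq-\theta_0-\kappa m_a|\le\epsilon,\qquad |\operatorname{Cov}_a(q,r)/w(m_a)-\kappa|\le2\epsilon. \tag{3}
$$

### 2.2 Repeated Pre-Processing

We study $r_{t+1}=T_\epsilon r_t$, with $\epsilon=0$ unless stated otherwise. Let $Y_t$ have conditional probability $r_t$. A subscript $t$ refers to round $t$, and $d_t=r_{t+1}-r_t$. We say that $r_0$ *collapses* if $I(X;Y_t)\to0$.

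Since $\kappa<1$, setting $q=r$ in (2) shows that $Tr=r$ exactly when all $m_a$ agree and all $v_a$ agree. Let $\mathcal M$ be the set of fixed points in $\mathcal U$. We measure the distance from $\mathcal M$ through
$$
g=(m_a-m_1)_a,\qquad \ell=\bigl(\log(v_a/v_1)\bigr)_a,\qquad \delta=|\ell|+|g|/\sigma,
$$
where $\sigma^2=\mathbb Ev_A$ is the arithmetic mean of the group variances. Their harmonic mean is $h=1/\mathbb E[1/v_A]$. Note that $\sigma^2\le\tau^2\le\sigma^2+|g|^2$.

## 3 Characterization of a Single Round

The first statement restates the solution of Wei et al. (2021, Section 3). Define
$$
V(r)=\bigl\{\alpha_A+\beta_A(r-m_A):\ \alpha,\beta\in\mathbb R^K,\ \ \mathbb E\alpha_A=0,\ \ \mathbb E[\alpha_Am_A+\beta_Aw(m_A)]=0\bigr\}. \tag{4}
$$

**Proposition 1.** Problem (1) has a unique solution $q\in\mathcal R$. There is $\mu=\alpha_A+\beta_A(r-m_A)\in V(r)$ such that
$$
r-q=w(q)\mu,\qquad \mathbb E[\mu(s-q)]\le0\ \text{ for every feasible }s. \tag{5}
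$$
For $\epsilon=0$, a score is feasible exactly when it is orthogonal to $V(r)$.

Constants are always feasible, which gives a family of Lyapunov functions. For $c\in(0,1)$, let $D_c(r)=\mathbb E\,D_{\rm KL}(c\,\|\,r)$, where $D_{\rm KL}$ is the Bernoulli divergence. Let $\Phi(r)=-\mathbb E\log w(r)=2D_{1/2}(r)+\log4$.

**Lemma 2.** For all $\epsilon\ge0$ and $c\in(0,1)$, we have $D_c(T_\epsilon r)\le D_c(r)-\frac12\|T_\epsilon r-r\|_2^2$.

Hence $\sum_t\|d_t\|_2^2<\infty$, and the orbit stays in $\mathcal K=\{r\in\mathcal R:\Phi(r)\le\Phi(r_0)\}$. By Jensen's inequality, $w(p)$ and all $w(m_a)$ are bounded away from zero on $\mathcal K$. The Pinsker and chi-squared bounds give
$$
2\tau_t^2\le I(X;Y_t)\le\tau_t^2/w(p_t), \tag{6}
$$
so collapse means $\tau_t\to0$.

**Lemma 3.** Let $q=Tr$. If $r\notin\mathcal U$, then $q\equiv p$. If $r\in\mathcal U$, then $0<\kappa\le1-e^{-\Phi(r)}$ and $1-\beta_Aw(q)>0$. In that case $q$ is a strictly increasing function of $r$ within each group, so $q\in\mathcal U$.

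By (2), $g_{t+1}=\kappa_tg_t$, so base rates equalize geometrically. Variances behave differently.

**Proposition 4.** Let $r\in\mathcal U$, let $q=Tr$, and let $\varrho_a$ be the correlation of $q$ and $r$ in group $a$. Then
$$
\ell_a(q)=-\ell_a(r)+2\log\frac{w(m_a)}{w(m_1)}-2\log\frac{\varrho_a}{\varrho_1}. \tag{7}
$$
If $\|\mu\|\le1/4$, then $1-\varrho_a=O(\|\mu\|^2)$, with an absolute constant.

A round therefore pays in cross-entropy to remove a disparity, and then reproduces it in the new labels with the opposite sign.

## 4 Proposed Partial Relabeling Procedure

The sign change in (7) suggests a shorter step. Fix $\gamma\in(0,1)$ and proceed as follows in each round.

1. Compute $Tr_t$ from the current release.
2. Independently for each record, with probability $\gamma$, redraw its label from $Tr_t$. Otherwise keep its current label.

The new score is
$$
r_{t+1}=(1-\gamma)r_t+\gamma\,Tr_t. \tag{8}
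$$
For weighted data, (8) is applied to the weights. Near $\mathcal M$, it replaces the factor $-1$ in (7) by $1-2\gamma$, so $\gamma=1/2$ is the natural choice.

## 5 Collapse and Convergence Guarantees

### 5.1 Assumptions

Assumption 1 holds throughout. The quantitative results also use the following, which holds when FST reweights a fixed data set.

**Assumption 2.** The space $\mathcal X$ is finite.

Call a subset of $C(\mathcal X)$ *thin* if countably many $C^1$ hypersurfaces cover it. Thin sets are meagre, and under Assumption 2 they have Lebesgue measure zero. Constants $C$ and those in $O(\cdot)$ may depend on the distribution of $(X,A)$, on $r_0$, and on $\gamma$. They never depend on $t$ or $\epsilon$.

### 5.2 Results

**Theorem 5 (collapse).** Under the iteration $r_{t+1}=Tr_t$:

(a) Every $r_0\in\mathcal R$ that has equal base rates and is not a fixed point collapses.

(b) The set of $r_0\in\mathcal R$ that do not collapse is thin.

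**Theorem 6 (exact rate).** Under Assumption 2, for every $r_0\in\mathcal U$ the limit $\Lambda=\lim_t(-1)^t\ell_t$ exists, and $r_0$ collapses if and only if $\Lambda\ne0$. In that case, for some $B>0$,
$$
\operatorname{Var}r_t\sim B\rho^t,\qquad \rho=\lim_t\frac{h_t}{\sigma_t^2}=\frac1{\mathbb Ee^{\Lambda_A}\;\mathbb Ee^{-\Lambda_A}}\in(0,1).
$$

**Theorem 7 (positive tolerance).** Under Assumption 2, let $r_0\in\mathcal U$ collapse under $T$. There is $C$ such that, for all sufficiently small $\epsilon>0$, the iteration $r_{t+1}=T_\epsilon r_t$ satisfies
$$
\epsilon/C\le I(X;Y_t)\le C\epsilon\qquad\text{for all }t\ge C\log(1/\epsilon).
$$

**Theorem 8 (partial relabeling).** Under Assumption 2, for every $r_0\in\mathcal U$ and $\gamma\in(0,1)$, iteration (8) converges geometrically to a point of $\mathcal M$. In particular, it does not collapse.

### 5.3 Discussion and Basic Implications of Assumptions

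Assumption 2 makes $\mathcal K$ a compact subset of $\mathcal R$ and makes all norms equivalent. Then $\|\mu_t\|\le C\|d_t\|_2$ and $D_{p_t}(r_t)\le C\tau_t^2$. Lemma 2 with $c=p_t$ and Pinsker's inequality yield, for every $\epsilon\ge0$,
$$
\sup_{j\ge t}\|r_j-p_t\|\le C\tau_t,\qquad \sum_{j\ge t}\|d_j\|_2^2\le C\tau_t^2. \tag{9}
$$

Without Assumption 2, a weaker equivalence of norms suffices. Call $r$ *regular*, with constant $C_0$, if $\|\nu\|^2\le C_0\,\mathbb E[w(r)\nu^2]$ for all $\nu\in V(r)$.

**Lemma 9.** For each $v>0$, the scores in $\mathcal K$ with $\min_av_a\ge v$ are regular with a common constant. Under Assumption 2, so are all scores in $\mathcal K$.

The next lemma is the central estimate. Over two rounds, the quadratic errors in (7) cancel.

**Lemma 10.** Let $r\in\mathcal U\cap\mathcal K$, $r'=Tr$, and $r''=Tr'$.

(i) We have $\max_a|v_a-v_1|+\sigma|g|\le C\sigma\|r'-r\|_2$. Hence $\delta\le C\|r'-r\|_2/\sigma$ whenever either side is sufficiently small.

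(ii) If $r$ is regular and $\delta$ is sufficiently small, then $\|r'-r\|\le\|\mu\|\le C\sigma\delta$.

(iii) If in addition $r'$ is regular, then
$$
\|r''-r\|\le C(\sigma\delta^2+|g|),\qquad |\ell(r'')-\ell(r)|\le C(\sigma\delta^3+|g|).
$$

The constants and thresholds in (ii) and (iii) may depend on $C_0$.

The last preliminary result describes one round near a constant score.

**Lemma 11.** Under Assumption 2, let $r\in\mathcal U\cap\mathcal K$ and $q=T_\epsilon r$, with $e=\tau+\epsilon/h$ sufficiently small. For $x,x'$ in group $a$,
$$
q(x)-q(x')=\frac h{v_a}\bigl(r(x)-r(x')\bigr)(1+O(e)).
$$
Consequently $v_a(q)=(1+O(e))h^2/v_a$, $\ \ell(q)=-\ell(r)+O(e)$, and $\sigma^2(q)=(1+O(e))h$.

### 5.4 Proofs of the Theorems

#### 5.4.1 Collapse (Theorem 5)

We use three lemmas. The first says that an orbit avoids collapse only if its oscillation dies out as quickly as its base-rate gap.

**Lemma 12.** Let $r_0\in\mathcal U$. Suppose that (a) $r_0$ does not collapse, or (b) Assumption 2 holds and $\ell_t\to0$. Then there is $z\in\mathcal M$ with $\|r_t-z\|\le C|g_t|$ for all large $t$.

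**Lemma 13.** If $r\in\mathcal U$ has equal base rates and $Tr\in\mathcal M$, then $Tr=r$.

**Lemma 14.** The preimage of a thin set under $T|_{\mathcal U}$ is thin. Moreover, there is a thin set $\mathcal S$ that is visited by every orbit in $\mathcal U$ satisfying the conclusion of Lemma 12.

*Proof of Theorem 5.* Suppose $r_0$ does not collapse. Then $r_0\in\mathcal U$ by Lemma 3, and Lemma 12 applies.

If $g_0=0$, then $g_t=0$ for all $t$, so $r_t\in\mathcal M$ for large $t$. Applying Lemma 13 backwards gives $r_0\in\mathcal M$. This proves (a).

In general $r_0\in\bigcup_{n\ge0}(T|_{\mathcal U})^{-n}\mathcal S$, which is thin by Lemma 14. This proves (b). ∎

#### 5.4.2 Exact Rate (Theorem 6)

*Proof.* By Proposition 4, $\ell_{t+1}+\ell_t=O(|g_t|+\|d_t\|_2^2)$. This is summable, so $\Lambda$ exists. Lemma 12 shows that $\Lambda=0$ exactly when there is no collapse.

Let $\Lambda\ne0$, so that $\tau_t\to0$. Lemma 11 gives
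$$
\frac{\sigma_{t+1}^2}{\sigma_t^2}=(1+O(\tau_t))\frac{h_t}{\sigma_t^2}=\frac{1+O(\tau_t)}{\mathbb Ee^{\ell_{t,A}}\;\mathbb Ee^{-\ell_{t,A}}}\longrightarrow\rho .
$$
Since $\Lambda_1=0$, the variable $\Lambda_A$ is nonconstant, and Cauchy–Schwarz gives $\rho<1$. Since $\kappa_t\to0$, we have $|g_t|/\sigma_t\to0$ and $\tau_t\sim\sigma_t$.

Thus $\tau_t$ decays geometrically. By (9), so do $\|d_t\|_2$ and $(-1)^t\ell_t-\Lambda$. The series $\sum_t\log\bigl(\sigma_{t+1}^2/(\rho\sigma_t^2)\bigr)$ therefore converges, which proves the claim. ∎

#### 5.4.3 Positive Tolerance (Theorem 7)

*Proof.* By (6), it suffices to bound $\tau_t^2$.

*Upper bound.* First, $T_\epsilon\tilde r\to Tr$ as $(\tilde r,\epsilon)\to(r,0)$ with $r\in\mathcal U$. Indeed, $T$ is continuous on $\mathcal U$ (Appendix A.3.3), and $T\tilde r$ is feasible for $(\tilde r,\epsilon)$. Every limit point of $T_\epsilon\tilde r$ is therefore feasible for $(r,0)$ with loss at most that of $Tr$.

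Take $\Lambda,\rho$ from Theorem 6 and fix $0<\rho_-<\rho<\rho_+<1$. Choose $\eta>0$ so that $h/\sigma^2$ lies in a fixed compact subset of $(\rho_-,\rho_+)$ whenever $\ell$ is within $\eta$ of $\pm\Lambda$. Fix $t_0$ and $M$ large. For small $\epsilon$, continuity shows that at time $t_0$ the $T_\epsilon$-orbit has small $\sigma_{t_0}$, has $\sigma_{t_0}^2\ge M\epsilon$, and satisfies
$$
|(-1)^t\ell_t-\Lambda|\le\eta,\qquad |g_t|\le\sigma_t, \tag{10}
$$
even with $\eta/2$ in place of $\eta$.

We claim that (10) persists up to and including the first time $t_1\ge t_0$ with $\sigma_{t_1}^2<M\epsilon$. Suppose it holds through some $t<t_1$. For $t_0\le j\le t$, the error in Lemma 11 satisfies $e_j\le C(\sigma_j+\epsilon/\sigma_j^2)$. Inductively, $\sigma_{j+1}^2/\sigma_j^2\in[\rho_-,\rho_+]$. Summing two geometric series gives
$$
\sum_{j=t_0}^te_j\le C(\sigma_{t_0}+1/M).
$$
For $t_0$ and $M$ large, this preserves the first part of (10). The second part follows from (3) and (9), which give
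$$
|g_{t+1}|\le C\tau_t^2|g_t|+2\epsilon. \tag{11}
$$
Therefore $t_1=O(\log(1/\epsilon))$ and $\rho_-M\epsilon\le\tau_{t_1}^2\le2M\epsilon$. By (9) and (11), $\tau_t^2\le C\epsilon$ and $|g_{t+1}|\le C\epsilon$ for all $t\ge t_1$.

*Lower bound.* Fix a small $b\in(0,\rho_-M)$. The constants $C$ below do not depend on $b$. Let $t_2>t_1$ be the first time with $\tau_{t_2}^2<b\epsilon$. If there is no such time, we are done.

Write $r=r_{t_2-1}$, $q=r_{t_2}$, and $\tau'=\tau_{t_2}$. For small $\epsilon$, the bounds on $g$ give $\tau^2\le2\sigma^2$ at $r$. The score $s=\mathbb Eq+\eta'(r-m_A)$ has
$$
\theta_{a,1}=\mathbb Eq+\eta'v_a/m_a,\qquad \theta_{a,0}=\mathbb Eq-\eta'v_a/(1-m_a).
$$
As $v_a\le C\epsilon$, it is feasible for a small constant $\eta'>0$. By (5) and (9),
$$
\eta'\,\mathbb E[\mu(r-m_A)]\le\mathbb E[\mu(q-\mathbb Eq)]\le C\tau\tau'.
$$
Also $\mu=(r-q)/w(p)+O(\tau^2)$ and $\mathbb E[(r-q)(r-m_A)]\ge\sigma^2-\sigma\tau'$. Hence $\tau^2\le C\tau\tau'+C\tau^3$, so $\tau\le C\tau'$. It follows that $\tau_{t_2}^2\ge b\epsilon/C$ and $\|d_{t_2-1}\|_2\le C\tau_{t_2}$.

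It remains to show that the orbit then barely moves. The constraints have the form $|\mathbb E[f_{a,y}(r)q]|\le\epsilon$, where $f_{a,y}(r)$ has mean zero and is Lipschitz in $r\in\mathcal K$; see (13). Since $r_t$ is feasible for $r_{t-1}$,
$$
|\mathbb E[f_{a,y}(r_t)r_t]|\le\epsilon(1+\xi),\qquad \xi=C\|d_{t-1}\|_2\,\tau_t/\epsilon .
$$
Thus $s=p_t+(r_t-p_t)/(1+\xi)$ is feasible for $r_t$. By (5),
$$
4\|d_t\|_2^2\le\mathbb E[\mu_t(r_t-r_{t+1})]\le\mathbb E[\mu_t(r_t-s)]\le C\|d_t\|_2\,\xi\tau_t .
$$
For $t\ge t_2$, (9) gives $\tau_t^2\le Cb\epsilon$, and so $\|d_t\|_2\le Cb\|d_{t-1}\|_2$. For $b$ small enough, $\sum_{t\ge t_2}\|d_t\|_2\le\tau_{t_2}/2$. Hence $\tau_t\ge\tau_{t_2}/2$ for all $t\ge t_2$. ∎

#### 5.4.4 Partial Relabeling (Theorem 8)

*Proof.* By convexity, Lemma 2 holds for (8) with decrement $\frac\gamma2\|Tr_t-r_t\|_2^2$. The orbit thus stays in $\mathcal K$, satisfies (9), and has $\|Tr_t-r_t\|_2\to0$. By Lemma 3 it stays in $\mathcal U$, and $g_{t+1}=(1-\gamma+\gamma\kappa_t)g_t$ decays geometrically.

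We first show that $\delta_t\to0$. If $\liminf\sigma_t>0$, this is Lemma 10(i). Otherwise $\tau_t\to0$ by (9), and Lemma 11 gives
$$
\log v_a(r_{t+1})=F_t(\log v_a(r_t))+o(1),\qquad F_t(y)=y+2\log(1-\gamma+\gamma h_te^{-y}).
$$
We have $|F_t'|<1$ everywhere, and $|F_t'|\le1-c_\gamma$ within distance one of $\log h_t$, for some $c_\gamma>0$. The interval spanned by the numbers $\log v_a(r_t)$ contains $\log h_t$. Its length $L_t$ therefore satisfies
$$
L_{t+1}\le L_t-c_\gamma\min(L_t,1)+o(1).
$$
So $L_t\to0$. Then $\sigma_{t+1}/\sigma_t\to1$, which gives $|g_t|/\sigma_t\to0$ and $\delta_t\to0$.

Lemma 10(ii) now gives $\sigma_{t+1}/\sigma_t=1+O(\delta_t)$, so $|g_t|/\sigma_t$ decays geometrically. By (2), for any $\gamma\in[0,1]$,
$$
v_a\bigl((1-\gamma)r+\gamma Tr\bigr)=(1-2\gamma)v_a+2\gamma\kappa\,w(m_a)+\gamma^2\operatorname{Var}_a(Tr-r). \tag{12}
$$
Subtract the equation for group 1, and use $\kappa\le C\sigma$, which follows from (2). We obtain
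$$
\ell_{t+1}=(1-2\gamma)\ell_t+O(\delta_t^2+|g_t|/\sigma_t).
$$
Since $|1-2\gamma|<1$ and $\delta_t\to0$, the sequence $\delta_t$ decays geometrically. Hence $\sigma_t$ has a positive limit, and $\|d_t\|\le C\sigma_t\delta_t$ gives geometric convergence to a point of $\mathcal M$. ∎

## 6 Worked Examples

Take two groups of two points, with all four points equally likely, and scores $\frac12\pm s_a$ in group $a$. Uniqueness in (1) preserves this symmetry. Constraint (2) becomes $s_1s_1'=s_2s_2'$, so the ratio $s_1/s_2$ is inverted exactly. The pair $(2b,b)$ maps to $(u,2u)$, where $u\in(0,1/4)$ solves the first-order condition $8u^3-10bu^2-\frac54u+b=0$.

| Round | $(s_1,s_2)$, full relabeling | Variance | $(s_1,s_2)$, $\gamma=1/2$ |
|---|---|---|---|
| 0 | (0.400, 0.200) | 0.100 | (0.400, 0.200) |
| 1 | (0.146, 0.292) | 0.053 | (0.273, 0.246) |
| 2 | (0.222, 0.111) | 0.031 | (0.258, 0.258) |
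| 3 | (0.086, 0.173) | 0.019 | (0.258, 0.258) |
| 4 | (0.136, 0.068) | 0.012 | (0.258, 0.258) |

Under full relabeling, the variance ratio alternates between $4$ and $1/4$, so $\rho=16/25$.

The exceptional set in Theorem 5(b) contains more than the fixed points. Take two finite groups of equal mass that are mirror images under $r\mapsto1-r$, with $r_0\in\mathcal U$ and $m_1\ne1/2$. The symmetry persists, so $\ell_t=0$ for all $t$. By Theorem 6 there is no collapse. Thus the hypothesis of equal base rates cannot be dropped from Theorem 5(a).

## 7 Conclusion

An optimal GEO repair reverses the variance disparity that it corrects, and repeating it generically removes all information from the labels. A small tolerance stops the loss only at the scale of that tolerance. Partial relabeling prevents collapse.

The results have limits. They assume that the protected attribute is available and that each round is solved exactly. Theorems 6–8 require a finite feature space. Collapse concerns the labels: by Lemma 3, the exact scores still retain their within-group order. Partial relabeling attains GEO only in the limit, and with respect to the limiting labels rather than the original ones. Extensions to unobserved protected attributes and to multiple classes remain open.

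## Appendix A. Proofs

### A.1 Proofs for Section 3

#### A.1.1 Proof of Proposition 1

We have $\theta_{a,y}-\theta_y=\mathbb E[f_{a,y}q]$, where
$$
f_{a,1}=r\left(\frac{\mathbf 1(A=a)}{p_A(a)m_a}-\frac1p\right),\qquad f_{a,0}=(1-r)\left(\frac{\mathbf 1(A=a)}{p_A(a)(1-m_a)}-\frac1{1-p}\right). \tag{13}
$$
These span the functions $\xi_Ar+\zeta_A(1-r)$ with $\mathbb E[\xi_Am_A]=\mathbb E[\zeta_A(1-m_A)]=0$. Substituting $\alpha_a=\xi_am_a+\zeta_a(1-m_a)$ and $\beta_a=\xi_a-\zeta_a$ identifies this span with $V(r)$.

With $\mu=\sum\lambda_{a,y}f_{a,y}$, the dual objective is
$$
\mathbb E\max_{u\in(0,1)}\{-H_b(r,u)-\mu u\}+\epsilon\textstyle\sum|\lambda_{a,y}|.
$$
Taking $u=\frac12-\frac14\operatorname{sgn}\mu$ and using $\mathbb E\mu=0$ bounds the first term below by $\frac14\mathbb E|\mu|-\log4$. The dual minimum is therefore attained, also for $\epsilon=0$.

The inner maximizer $q=r^*(\mu;r)$ is the unique root in $(0,1)$ of $r/q-(1-r)/(1-q)=\mu$. This is the first part of (5). The first dual term has gradient $-\mathbb E[f_{a,y}q]$, so dual stationarity gives feasibility and complementary slackness. Hence $q$ is optimal, and it is unique by strict convexity. The derivative of the primal objective in direction $s-q$ is $-\mathbb E[\mu(s-q)]$, which gives the second part of (5). ∎

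#### A.1.2 Proof of Lemma 2

The function $u\mapsto D_{\rm KL}(c\,\|\,u)$ has derivative $(u-c)/w(u)$ and second derivative at least one. With $q=T_\epsilon r$, it follows that
$$
D_c(r)\ge D_c(q)+\mathbb E[\mu(q-c)]+\tfrac12\|r-q\|_2^2.
$$
The middle term is nonnegative by (5) with $s\equiv c$. ∎

#### A.1.3 Proof of Lemma 3

If a score $q$ has $\kappa\le0$, Jensen's inequality gives
$$
\mathbb EH_b(r,q)\ge-p\log\theta_1-(1-p)\log(1-\theta_0)\ge H_b(p,p).
$$
If some $v_a=0$, then (2) forces $\kappa=0$, so the constant $p$ is optimal.

If $r\in\mathcal U$, let $u=m_A-p+w(m_A)(r-m_A)/v_A$. For small $\eta$, the score $p+\eta u$ satisfies (2). Its loss has derivative $-\mathbb E[(r-p)u]/w(p)=-1$ at $\eta=0$. The optimum thus has loss below $H_b(p,p)$, and so $\kappa>0$. Moreover,
$$
1-\kappa=(1-\theta_1)+\theta_0\ge\mathbb E[r(1-q)+(1-r)q]\ge\mathbb Ew(r)\ge e^{-\Phi(r)}.
$$

Put $S(x)=1-\beta_aw(q(x))$ on group $a$. Subtracting the first part of (5) at two points of that group gives, for any $\epsilon\ge0$,
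$$
S(x)\bigl(r(x)-r(x')\bigr)=J(x,x')\bigl(q(x)-q(x')\bigr), \tag{14}
$$
where
$$
J(x,x')=1+\mu(x')\bigl(1-q(x)-q(x')\bigr)=(1-q(x))\frac{r(x')}{q(x')}+q(x)\frac{1-r(x')}{1-q(x')}>0.
$$
If $r(x)=r(x')$, then $q$ and $S$ also agree at the two points. Otherwise $S(x)$ and $S(x')$ both have the sign of the divided difference of $q$ with respect to $r$. So $S$ and all divided differences share one sign on the group. It is the sign of $\operatorname{Cov}_a(q,r)=\kappa w(m_a)>0$. ∎

#### A.1.4 Proof of Proposition 4

By (2), $\varrho_a^2v_a(r)v_a(q)=\kappa^2w(m_a)^2$, which gives (7).

Let $\|\mu\|\le1/4$ and fix $x_0$ in group $a$. Since $|J-1|\le\|\mu\|$, using (14) in both orders gives $S(x)=S(x_0)(1+O(\|\mu\|))$. Hence, for any $\epsilon\ge0$,
$$
q(x)-q(x')=S(x_0)\bigl(r(x)-r(x')\bigr)\bigl(1+O(\|\mu\|)\bigr). \tag{15}
$$
A variance is half the mean squared difference between independent copies. For $\epsilon=0$ we have $S(x_0)>0$, so $\operatorname{Var}_a(q/S(x_0)-r)\le C\|\mu\|^2v_a$. This implies $1-\varrho_a\le1-\varrho_a^2\le C\|\mu\|^2$. ∎

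### A.2 Proofs for Section 5.3

#### A.2.1 Proof of Lemma 9

For $\nu=\alpha_A+\beta_A(r-m_A)$, we have
$$
\mathbb E_a\nu^2=\alpha_a^2+\beta_a^2v_a\ge v(|\alpha_a|+|\beta_a|)^2/2.
$$
Thus $\mathbb E\nu^2\ge b\|\nu\|^2$ with $b=v\min_ap_A(a)/2$. Let $u=e^{-2\Phi(r_0)/b}$. Markov's inequality gives $\Pr(w(r)<u)\le b/2$, so $\mathbb E[w(r)\nu^2]\ge ub\|\nu\|^2/2$. The finite case follows from compactness of $\mathcal K$. ∎

#### A.2.2 Proof of Lemma 10

*(i)* By (2), $(1-\kappa)g=g(r)-g(r')$. Lemma 3 then gives $|g|\le C\|r'-r\|_2$. Also by (2), $\kappa\le C\sigma$ and
$$
v_a=\kappa w(m_a)+\operatorname{Cov}_a(r-r',r).
$$
Subtracting the equation for group 1 proves (i).

*(ii)* When $|\ell|\le1$, every $\nu=\alpha_A+\beta_A(r-m_A)\in V(r)$ satisfies
$$
|\alpha|\le\|\nu\|,\qquad|\beta|\le C\|\nu\|/\sigma,\qquad|\mathbb E\beta_A|\le C|g|\,\|\nu\|/\sigma. \tag{16}
$$
The first two bounds come from the group means and variances of $\nu$. The third follows from (4) on replacing $m_A$ by $m_1$. Since $r'\perp V(r)$,
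$$
\mathbb E[w(r')\mu^2]=\mathbb E[\mu r]=\mathbb E[\alpha_Am_A]+\mathbb E[\beta_Av_A]\le C\sigma\delta\|\mu\|.
$$
By (5),
$$
w(r)=w(r')\bigl(1+(1-r')\mu\bigr)(1-r'\mu)\le w(r')(1+|\mu|).
$$
Regularity now gives $\|\mu\|/(1+\|\mu\|)\le C\sigma\delta$, which proves (ii).

*(iii)* Primes denote quantities attached to $r'$. By (ii), $\sigma'/\sigma=1+O(\delta)$ and $\delta'\le C\delta$. So $\|\mu'\|\le C\sigma\delta$ as well. Also $|g'|\le|g|$.

We first move $\mu$ into $V(r')$. Let $\alpha,\beta$ be its coefficients, and put
$$
\tilde\mu=\alpha_A+(\beta_A-b)(r'-m_A'),\qquad b=\frac{\mathbb E[\alpha_Am_A'+\beta_Aw(m_A')]}{\mathbb Ew(m_A')}.
$$
Then $\tilde\mu\in V(r')$. By (16), $|\beta|\le C\delta$ and $|b|\le C|g|$, so $\|\tilde\mu-\mu\|\le C(\sigma\delta^2+|g|)$. With $\nu=\tilde\mu+\mu'\in V(r')$, we obtain
$$
r-r''=w(r')\mu+w(r'')\mu'=w(r')\nu+O(\sigma\delta^2+|g|). \tag{17}
$$

Now $r''\perp\nu$. Because covariance is symmetric, $r$ is almost orthogonal to $\nu$ too. Indeed, if $\hat\alpha,\hat\beta$ are the coefficients of $\nu$, then (2), (16) at $r'$, and $\kappa\le C\sigma$ give
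$$
\mathbb E[\nu r]=\mathbb E[\hat\alpha_Am_A]+\kappa\,\mathbb E[\hat\beta_Aw(m_A)]=O(|g|\,\|\nu\|).
$$
Multiply (17) by $\nu$ and take expectations. Regularity of $r'$ gives $\|\nu\|\le C(\sigma\delta^2+|g|)$, and (17) yields the first bound.

Let $n,n',n''$ be $r,r',r''$ centered and scaled to unit variance in group $a$. Write $\|\cdot\|_a$ for the conditional $L^2$ norm. By Proposition 4, $\|n-n'\|_a$ and $\|n'-n''\|_a$ are $O(\sigma\delta)$. By the first bound, $\|n-n''\|_a\le C(\delta^2+|g|/\sigma)$. Therefore
$$
|\varrho_a'-\varrho_a|=\tfrac12\bigl|\|n-n'\|_a^2-\|n''-n'\|_a^2\bigr|\le C\sigma\delta\,(\delta^2+|g|/\sigma).
$$
Both correlations are near one. Subtracting (7) for the two rounds gives the second bound. ∎

#### A.2.3 Proof of Lemma 11

By (9), $\|\mu\|$, $\|q-p\|$, and $|m_a-p|$ are $O(\tau)$. Let $S_a=\operatorname{Cov}_a(q,r)/v_a$. By (15), both $S(x_0)$ and every divided difference in group $a$ equal $S_a(1+O(\tau))$. Hence
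$$
\beta_aw(m_a)=1-S_a+O\bigl(\tau(1+|S_a|)\bigr).
$$
Since $|\alpha|\le\|\mu\|$, (4) gives $\mathbb ES_A=1+O(\tau(1+\mathbb E|S_A|))$.

On the other hand, with $k=\kappa w(p)/h$, (3) gives
$$
S_a=\frac h{v_a}\bigl(k+O(\tau|k|+\epsilon/h)\bigr).
$$
As $\mathbb E[h/v_A]=1$, the two estimates imply $k=1+O(e(1+|k|))$. So $k=1+O(e)$, and the lemma follows. ∎

### A.3 Proofs for Collapse

#### A.3.1 Proof of Lemma 12

We first show in both cases that the $r_t$ are eventually regular with a common constant, and that
$$
\delta_t\to0,\qquad\sum_t\sigma_t\delta_t^2<\infty. \tag{18}
$$

*Case (a).* Since $g_t\to0$, there is $s>0$ with $\sigma_t\ge3s$ infinitely often. Consider any sufficiently late $t$ with $\sigma_t\ge s$. By Lemma 10(i) and $\|d_t\|_2\to0$, all group variances of $r_t$ and $r_{t+1}$ are at least $s^2/2$, and $\delta_t\le C\|d_t\|_2$. Lemmas 9 and 10(iii) give
$$
\|r_{t+2}-r_t\|\le C(\|d_t\|_2^2+|g_t|).
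$$
The right side is summable. Choose a late $t_0$ such that $\sigma_{t_0}\ge3s$, the sum from $t_0$ is below $s$, and $\|d_t\|_2<s$ for $t\ge t_0$. As $\sigma$ is 1-Lipschitz in $L^2$, induction gives $\sigma_{t_0+2j}\ge2s$ for all $j$. Hence $\sigma_t\ge s$ for all $t\ge t_0$, which gives regularity and (18).

*Case (b).* Regularity is Lemma 9. By case (a), we may assume $\tau_t\to0$. Lemma 11 and $\ell_t\to0$ give $\sigma_{t+1}/\sigma_t\to1$. Thus $|g_t|/\sigma_t\to0$, and $\delta_t\to0$. By (9), $R_t=\sum_{j\ge t}\|d_j\|_2^2\le C\sigma_t^2$. For large $t$, Lemma 10(i) yields
$$
\sigma_t\delta_t^2\le C(R_t-R_{t+1})/\sigma_t\le C\bigl(\sqrt{R_t}-\sqrt{R_{t+1}}\bigr),
$$
which proves (18).

*Conclusion.* By Lemma 10(ii), $\sigma_{t+1}/\sigma_t=1+O(\delta_t)$. Hence $b_t=|g_t|/\sigma_t$ eventually contracts by a fixed factor in each round. Let $\bar\delta_t=\sup_{j\ge t}\delta_j$. Telescoping Lemma 10(iii) and using $\ell_j\to0$ gives
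$$
|\ell_t|\le C\bar\delta_t\sum_{j\ge t}\sigma_j\delta_j^2+C|g_t|.
$$
By (18), $\delta_t\le\frac12\bar\delta_t+Cb_t$ for large $t$. The right side is nonincreasing, so $\bar\delta_t\le2Cb_t$.

Thus $\sum_t\delta_t<\infty$, and $\sigma_t$ has a positive limit. Finally, $\|d_t\|\le C\sigma_t\delta_t\le C|g_t|$. Summing shows that $r_t$ converges uniformly to some $z$ with $\|r_t-z\|\le C|g_t|$.

It remains to check that $z$ takes values in $(0,1)$. We have $w(r_{t+1})\ge w(r_t)/(1+\|\mu_t\|)$, as in the proof of Lemma 10(ii), and $\sum_t\|\mu_t\|<\infty$. So $w(z)$ is bounded away from zero. Since $\delta_t\to0$ and $\lim\sigma_t>0$, we conclude that $z\in\mathcal M$. ∎

#### A.3.2 Proof of Lemma 13

Let $q=Tr$. Equal base rates and (4) give $\mathbb E\alpha_A=\mathbb E\beta_A=0$. By (2) and $q\in\mathcal M$, neither $\mathbb E_a[r-q]$ nor $\mathbb E_a[q(r-q)]$ depends on $a$. By (5),
$$
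\alpha_A+\beta_A(q-p)=\mu-\beta_A(r-q)=(1-\beta_Aw(q))\mu.
$$
Therefore
$$
0=\mathbb E\bigl[(\alpha_A+\beta_A(q-p))(r-q)\bigr]=\mathbb E\bigl[(1-\beta_Aw(q))\,w(q)\,\mu^2\bigr].
$$
Lemma 3 forces $\mu=0$, so $q=r$. ∎

#### A.3.3 Proof of Lemma 14

*Step 1: $T$ is analytic on $\mathcal U$.* The function $r^*$ is analytic on $\mathbb R\times(0,1)$, with $\partial_\mu r^*<0$. On $\mathcal U$, the functions $f_{a,y}$ with $a\ne1$ form a basis $\mathbf f$ of $V(r)$ that is analytic in $r$. The multiplier solves $\mathbb E[\mathbf f\,r^*(\lambda^\top\mathbf f;r)]=0$, and the Jacobian in $\lambda$ is negative definite. The implicit function theorem shows that $\lambda$ and $T$ are analytic.

Within each group, $\mu$ is affine in $r$. Holding its $2K$ coefficients fixed and differentiating (5) gives multiplication by $S(x)/J(x,x)>0$. Varying the coefficients adds $2K$ operators of rank one. Thus $DT(r)$ is an invertible multiplication operator composed with $I+\sum_{j\le2K}\phi_j\otimes\psi_j$, where the functions $\phi_j$ and functionals $\psi_j$ are analytic in $r$. It is invertible exactly when the analytic function
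$$
\Delta(r)=\det\bigl(I_{2K}+[\psi_i(\phi_j)]_{i,j}\bigr)
$$
is nonzero.

*Step 2: the derivative at a fixed point.* Regard $g$ and $G=(v_a-v_1)_{a\ge2}$ as maps into $\mathbb R^{K-1}$. Perturbing by $\mathbf 1(A=a)$ and $\mathbf 1(A=a)(r-m_a)$ shows that $(g,G)$ is a submersion on $\mathcal U$. So $\mathcal M$ is a submanifold of codimension $2K-2$.

At $z\in\mathcal M$, the operator $L=DT(z)$ is the identity on the tangent space $E_1$. Differentiating $g(Tr)=\kappa g(r)$ and (12) with $\gamma=1$ gives
$$
Dg\circ L=\kappa\,Dg,\qquad DG\circ L=-DG+2\kappa(1-2p)\,Dg .
$$
Hence $(L-1)(L+1)(L-\kappa)=0$, with $0<\kappa<1$. The space splits into closed eigenspaces,
$$
C(\mathcal X)=E_1\oplus E_{-1}\oplus E_\kappa,\qquad \dim E_{-1}=\dim E_\kappa=K-1 .
$$
In particular, $\Delta(z)\ne0$.

*Step 3: preimages.* For small $\eta>0$, the segment from $r\in\mathcal U$ to the fixed point $\frac12+\eta(r-m_A)/\sqrt{v_A}$ stays in $\mathcal U$. So $\Delta$ is not identically zero on any component of $\mathcal U$.

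At a zero of $\Delta$, choose a nonvanishing mixed directional derivative of least order, with directions from a fixed countable dense set. The point is then a regular zero of a derivative of one lower order. Thus $\{\Delta=0\}$ is thin. Off this set, $T$ is a local diffeomorphism and pulls hypersurfaces back to hypersurfaces. This proves the first assertion.

*Step 4: the set $\mathcal S$.* Fix $z_0\in\mathcal M$, its splitting from Step 2, and $\omega\in(\kappa(z_0),1)$. Let $\Pi$ be the spectral projection onto $E_\kappa$. Let $\mathcal B$ be the Banach space of sequences $u=(u_t)_{t\ge0}$ in $C(\mathcal X)$ with norm $\sup_t\omega^{-t}\|u_t\|$. For $z\in\mathcal M$ near $z_0$ and small $u$, define
$$
F(z,u)=\Bigl(\bigl(z+u_{t+1}-T(z+u_t)\bigr)_{t\ge0},\ \Pi u_0\Bigr)\in\mathcal B\times E_\kappa .
$$
This map is $C^1$, because $T(z+u_t)-z=\int_0^1DT(z+su_t)u_t\,ds$ and the derivatives of $T$ are locally bounded.

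Its derivative in $u$ at $(z_0,0)$ is $u\mapsto\bigl((u_{t+1}-Lu_t)_t,\Pi u_0\bigr)$. This is an isomorphism. To invert it, solve the recursion forwards on $E_\kappa$, using $\kappa<\omega$, and backwards from infinity on $E_{\pm1}$, using $\omega<1$.

The implicit function theorem gives a unique small solution $u(z,\xi)$ of $F(z,u)=(0,\xi)$, and this solution is $C^1$. It satisfies $u(z,0)=0$ and $\partial_\xi u_0(z_0,0)=\mathrm{id}$. Hence, on a small neighborhood $N\times N'$ of $(z_0,0)$, the map $(z,\xi)\mapsto z+u_0(z,\xi)$ parametrizes a $C^1$ submanifold $\mathcal S_{z_0}$ tangent to $E_1\oplus E_\kappa$. Its codimension is $K-1\ge1$, so it is thin. Shrink $N$ so that $\kappa(z)<\omega$ on $N$.

Suppose an orbit satisfies the conclusion of Lemma 12 with limit $z\in N$. Since $g_{t+1}=\kappa_tg_t$ and $\kappa_t\to\kappa(z)<\omega$, the tails $(r_{n+t}-z)_{t\ge0}$ tend to zero in $\mathcal B$. By uniqueness, $r_n\in\mathcal S_{z_0}$ for large $n$. Finally, $C(\mathcal X)$ is separable, so countably many neighborhoods $N$ cover $\mathcal M$. Take $\mathcal S$ to be the union of the corresponding sets $\mathcal S_{z_0}$. ∎

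## References

- H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11, 1959.
- W. Alghamdi, H. Hsu, H. Jeong, H. Wang, P. W. Michalak, S. Asoodeh, and F. P. Calmon. Beyond Adult and COMPAS: Fair multi-class prediction via information projection. *NeurIPS*, 2022.
- Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.
- I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1, 1984.
- M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. *COLM*, 2024.
- B. Ghai, M. Mishra, and K. Mueller. Cascaded debiasing: Studying the cumulative effect of multiple fairness-enhancing interventions. arXiv:2202.03734, 2022.
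- M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.
- M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
- M. C. Irwin. On the stable manifold theorem. *Bull. London Math. Soc.*, 2, 1970.
- J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.
- W. R. Mann. Mean value methods in iteration. *Proc. Amer. Math. Soc.*, 4, 1953.
- A. Mishler and N. Dalmasso. Fair when trained, unfair when deployed: Observable fairness measures are unstable in performative prediction settings. arXiv:2202.05049, 2022.
- B. Mityagin. The zero set of a real analytic function. *Math. Notes*, 107, 2020.
- H. Mobahi, M. Farajtabar, and P. Bartlett. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*, 2020.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.
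- G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, and K. Q. Weinberger. On fairness and calibration. *NeurIPS*, 2017.
- I. Proskurina, A. Gourru, and J. Velcin. The fairness collapse phenomenon: Bias amplification in language models trained on synthetic data. arXiv:2608.04268, 2026.
- M. Sharma and A. Deshpande. How far can fairness constraints help recover from biased data? arXiv:2312.10396, 2023.
- I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal. AI models collapse when trained on recursively generated data. *Nature*, 631, 2024.
- R. Taori and T. Hashimoto. Data feedback loops: Model-driven amplification of dataset biases. *ICML*, 2023.
- D. Wei, K. Natesan Ramamurthy, and F. P. Calmon. Optimized score transformation for consistent fair classification. *JMLR*, 22, 2021. arXiv:1906.00066.
- S. Wyllie, I. Shumailov, and N. Papernot. Fairness feedback loops: Training on synthetic data amplifies bias. arXiv:2403.07857, 2024.
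- X. Zhang, R. Tu, Y. Liu, M. Liu, H. Kjellström, K. Zhang, and C. Zhang. How do fair decisions fare in long-term qualification? *NeurIPS*, 2020.
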